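\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newenvironment{proofstep}[1]{%
  \par\medskip\noindent
  \begin{minipage}{\linewidth}
  \hrule\medskip\textbf{#1}\par\smallskip
}{%
  \par\medskip\hrule
  \end{minipage}\par\medskip
}

\title{Entropy Regularization as Elimination:\\ A Short Proof of Learnability from Verified Demonstrations}
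\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a question has several correct answers, fitting correct demonstrations by cross-entropy can produce a policy that a verifier often rejects. Dhanakshirur, Ousherovitch and Tewari proved that a penalty on the exponentiated R\'enyi entropy restores PAC-learnability, provided the hypothesis class has finitely many supports and its nonzero probabilities are bounded below. Their proof passes through a surrogate risk and two uniform convergence bounds. We prove the same theorem by a direct \textbf{elimination} argument that needs neither. The penalty lets the learner add answers to the demonstrator's support only if it drops almost as many, and each dropped answer gives the sample a chance to refute it. The proof is self-contained and invokes no concentration inequality. It also improves the leading factor in the sample complexity from $1/(\eta\epsilon)^2$ to $1/(\eta\epsilon)$, where $\epsilon$ is the target risk and $\eta$ is the lower bound on nonzero probabilities.
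\end{abstract}

\section{Introduction}

In \textbf{verifiable} tasks such as mathematics and programming, a model is trained on one solution per problem and succeeds if it produces \emph{any} correct solution. Cross-entropy (CE) scores only the probability of the solution that was shown. It can therefore prefer a policy that fits the sample closely and spends the rest of its mass on wrong answers.

\citet{dot2026} exhibit such a failure and repair it with \textbf{entropy-regularized cross-entropy (ER-CE)}. Their main result (Theorem~4.5 there) says that, under two assumptions on the hypothesis class, minimizing ER-CE is a PAC learner for the verifier risk whenever the penalty weight tends to infinity and the R\'enyi order tends to zero. They prove it by \emph{estimation}: the verifier risk is bounded by a surrogate, and each term of the surrogate is shown to be uniformly close to its empirical average.

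We show that nothing has to be estimated. Fix a candidate support and fix the training questions. Compared with the demonstrator, the candidate adds some answers to these questions and drops others. To be competitive under the penalty, it must drop almost as many as it adds. But each dropped answer is demonstrated with probability at least $\eta$, and one such demonstration makes the cross-entropy infinite. The chance that the candidate is selected thus decays exponentially in the number of answers it adds. A union bound over the supports finishes the proof.

\paragraph{Contributions.} This paper gives:
\begin{enumerate}
    \item A short proof of the ER-CE theorem, for the same algorithm, assumptions and parameter sequences as the original (Theorem~\ref{th:main}).
    \item As a by-product, a smaller sample complexity, which implies the explicit bounds of the original (Corollary~\ref{cor:rate} and Appendix~\ref{app:compare}).
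\end{enumerate}

\section{Related Work}

\subsection{Learning from Correct Demonstrations}

\paragraph{The original proof.} The only earlier proof of the theorem that we know is in Appendix~B of \citet{dot2026}. It treats three losses in succession. The part needed for the final loss consists of a comparison between the penalty and the support size, a surrogate risk that dominates the verifier risk, a decomposition of the excess surrogate risk into four error terms, and two applications of Hoeffding's inequality uniformly over the supports.

We keep their deterministic observations and prove them afresh. Our Step~1 is a shortened form of their comparison, which avoids the monotonicity of R\'enyi entropy. The count of added against dropped answers, with mass at least $\eta$ on each dropped answer, is also theirs. They apply this count to the \emph{population}, and must then estimate its terms. We apply it to the \emph{training questions}, before the answers are drawn, where it directly bounds the probability of selection. This change removes the surrogate risk, the decomposition and both uniform convergence bounds.

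\paragraph{Other learners.} \citet{joshi2025} show that likelihood maximization can fail on correct demonstrations, and give a different learner with rate $O(\log|\cR|/m)$ from $m$ samples, for a finite reward class $\cR$. It needs no lower bound on probabilities. \citet{hanneke2026} characterize learnability from demonstrations when the number of correct answers is bounded. These guarantees concern other algorithms, whereas the theorem considered here is about the ER-CE minimizer itself.

\subsection{Elimination and Small Consistent Sets}

\paragraph{Preferring small sets.} Outside the original paper, the closest ideas come from learning sets from uniformly drawn positive examples. \citet{cohen2024} obtain a $1/\epsilon$ sample complexity by choosing the consistent set-valued hypothesis with the least sum of log-sizes. For a single unknown set, \citet[Theorem~2]{cohen2026} use that the smallest consistent set is no larger than the target, so that recall controls precision. We use the same principle, with a non-uniform demonstrator and with sizes that are compared only approximately and in total over the sample.

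\paragraph{Survival probabilities.} Bounding the chance that one bad hypothesis survives and then summing over a finite class is the Occam argument of \citet{blumer1987}. A version in which each mistake is exposed only with some probability appears in superset label learning \citep{liu2014}. Factoring an exponential moment over independent samples is the standard route to fast rates; see \citet{vanerven2015}. We borrow these ideas, but our proof relies on no result from the cited papers.

\section{Limitation of Consistency}

\subsection{Problem Setup}

We work in the model of \citet{dot2026}. There is a set $\cX$ of questions and a finite set $\cY$ of answers. Each hypothesis $h$ in a class $\cH$ assigns to every question $x$ a distribution $h(\cdot|x)$ on $\cY$. We write
\[r_h(x):=\supp(h(\cdot|x))=\set{y\in\cY:h(y|x)>0}\]
and call the map $r_h$ the support of $h$. The sample $S=\set{(X_i,Y_i)}_{i=1}^m$ consists of independent pairs with
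\[X_i\sim\cD \quad\text{and}\quad Y_i|X_i\sim h^*(\cdot|X_i),\]
where the distribution $\cD$ and the demonstrator $h^*\in\cH$ are unknown. Put $r^*:=r_{h^*}$. A verifier accepts a set $C_x\subseteq\cY$ of answers to $x$, and the demonstrator is always correct: $r^*(x)\subseteq C_x$. The verifier risk is
\[R(h):=\bP_{X\sim\cD,\;Y|X\sim h(\cdot|X)}(Y\notin C_X).\]
Since $R(h^*)=0$, risk and excess risk coincide. Logarithms are natural, and hypotheses and algorithms are taken to be measurable.

\begin{definition}
An algorithm $\cA$ with values in $\cH$ \textbf{PAC-learns} $\cH$ with sample complexity $m(\epsilon,\delta)$ if
\[\bP\big(R(\cA(S))>\epsilon\big)<\delta\]
for all $\epsilon,\delta\in(0,1)$, all $m\geq m(\epsilon,\delta)$, and all $\cD$, $h^*$ and verifiers as above.
\end{definition}

\subsection{Supports That Are Never Refuted}

A support $r$ is \emph{consistent} with the sample if $Y_i\in r(X_i)$ for every $i$. The usual elimination argument would show that a risky support is unlikely to be consistent. Here that is false. If the correct answers are always $\set{1,2}$, the support $x\mapsto\set{1,2,3}$ is consistent with every sample. These are the two supports in the counter-example to CE of \citet[Proposition~3.2]{dot2026}.

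Demonstrations can expose a dropped answer, but never an added one. The role of the penalty in our proof is to tie the two together.

\section{Entropy Regularization as Elimination}

We first recall the two assumptions and the loss of \citet{dot2026}.

\begin{assumption}
\label{ass:finite}
The \textbf{induced support class} $\cR:=\set{r_h:h\in\cH}$ is finite.
\end{assumption}

\begin{assumption}
\label{ass:lower}
There is an $\eta\in(0,1]$ such that $h(y|x)\geq\eta$ whenever $h\in\cH$, $x\in\cX$ and $y\in r_h(x)$.
\end{assumption}

\begin{definition}
For $\lambda>0$ and $0<\alpha<1$, the \textbf{ER-CE loss} of a distribution $p$ on an answer $y$ is
\[l_{\lambda,\alpha}(p,y):=-\log p(y)+\lambda S_\alpha(p),\qquad S_\alpha(p):=\Big(\sum_{z\in\cY}p(z)^\alpha\Big)^{\frac{1}{1-\alpha}},\]
with $-\log 0=\infty$.
\end{definition}

The last sentence of the next theorem is their Theorem~4.5. As in that statement, the minimum is assumed to be attained, and ties may be broken in any way.

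\begin{theorem}
\label{th:main}
Let Assumptions~\ref{ass:finite} and~\ref{ass:lower} hold, let $\lambda>0$ and $0<\alpha<1$, and let
\[\cA(S)\in\arg\min_{h\in\cH}\frac1m\sum_{i=1}^m l_{\lambda,\alpha}(h(\cdot|X_i),Y_i).\]
Then for every $\cD$, $h^*\in\cH$ and $\epsilon\in(0,1)$,
\begin{equation}
\label{eq:main}
\bP\big(R(\cA(S))>\epsilon\big)\leq|\cR|\,e^{-m\eta\left(\frac58\epsilon-\gamma\right)},
\qquad\text{where}\quad
\gamma:=\frac{\log(1/\eta)}{\lambda}+\frac{1-\eta^\alpha}{\eta}.
\end{equation}
In particular, if $\cA$ uses parameters $\lambda_m\uparrow\infty$ and $0<\alpha_m<1$, $\alpha_m\downarrow0$ on samples of size $m$, then it PAC-learns $\cH$.
\end{theorem}

\begin{proof}
The argument is short enough to give here in full.

\begin{proofstep}{Step 1: Compare with the Demonstrator}
The selected support is consistent and, on the sample, not much larger than $r^*$.
\end{proofstep}

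Let $p=h(\cdot|x)$ for some $h\in\cH$ and $x\in\cX$. Its support has size $k\leq1/\eta$. The sum $Z:=\sum_z p(z)^\alpha$ is at least $\sum_z p(z)=1$, and it is at most $k^{1-\alpha}$ by concavity of $t\mapsto t^\alpha$. Hence $k\eta^\alpha\leq Z\leq S_\alpha(p)\leq k$. For $y\in\supp(p)$ we also have $0\leq-\log p(y)\leq\log(1/\eta)$, so
\begin{equation}
\label{eq:sandwich}
k-\frac{1-\eta^\alpha}{\eta}\;\leq\;\frac{l_{\lambda,\alpha}(p,y)}{\lambda}\;\leq\;k+\frac{\log(1/\eta)}{\lambda}.
\end{equation}
For $y\notin\supp(p)$ the loss is infinite. The empirical loss of $\cA(S)$ is at most that of $h^*$, which is almost surely finite. Summing \eqref{eq:sandwich} over the sample, we find that the support $r$ of $\cA(S)$ satisfies
\[\textbf{(i)}\ \ Y_i\in r(X_i)\text{ for all }i,
\qquad\qquad
\textbf{(ii)}\ \ \sum_{i=1}^m|r(X_i)|\leq\sum_{i=1}^m|r^*(X_i)|+m\gamma.\]
Say that a support $r\in\cR$ \emph{survives} if it satisfies (i) and (ii).

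\begin{proofstep}{Step 2: Eliminate the Bad Supports}
The support of a hypothesis with risk above $\epsilon$ is unlikely to survive.
\end{proofstep}

Fix $r=r_h$ with $R(h)>\epsilon$, and count the answers that it adds and drops:
\[a(x):=|r(x)\setminus r^*(x)|,\qquad d(x):=|r^*(x)\setminus r(x)|.\]
Condition on $X_1,\dots,X_m$. This decides (ii), which reads $\sum_i d(X_i)\geq\sum_i a(X_i)-m\gamma$. If (ii) holds, then $r$ survives only when each $Y_i$ avoids the $d(X_i)$ dropped answers, each of which has probability at least $\eta$. Therefore
\begin{equation}
\label{eq:key}
\bP(r\text{ survives}\mid X_1,\dots,X_m)
\leq\prod_{i=1}^m\big(1-\eta\,d(X_i)\big)
\leq e^{-\eta\sum_i d(X_i)}
\leq e^{m\eta\gamma}\prod_{i=1}^m e^{-\eta\,a(X_i)}.
\end{equation}
If (ii) fails, the probability is zero and the final bound still holds. Now $h$ can err only on questions with $a(x)\geq1$, so $\bP(a(X)\geq1)>\epsilon$. Averaging over the independent questions gives
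\[\bP(r\text{ survives})\leq e^{m\eta\gamma}\big(1-(1-e^{-\eta})\epsilon\big)^m\leq e^{-m\eta\left(\frac58\epsilon-\gamma\right)},\]
because $1-e^{-\eta}\geq(1-e^{-1})\eta\geq\frac58\eta$ by concavity on $[0,1]$. There are at most $|\cR|$ such supports, and by Step~1 one of them survives whenever $R(\cA(S))>\epsilon$. This proves \eqref{eq:main}.

\medskip
Finally, along the sequences $(\lambda_m)$ and $(\alpha_m)$ we have $\gamma\to0$. So the right side of \eqref{eq:main} tends to zero, and it does not depend on $\cD$, $h^*$ or the verifier. Thus $\cA$ PAC-learns $\cH$.
\end{proof}

For the parameters singled out in the original paper, \eqref{eq:main} takes the following form.

\begin{corollary}
\label{cor:rate}
Under the same assumptions, with $\lambda_m=m$ and $\alpha_m=1/m$, the algorithm $\cA$ has sample complexity
\[m(\epsilon,\delta)=\left\lceil\frac{2}{\eta\epsilon}\log\left(\frac{2|\cR|}{\eta^2\delta}\right)\right\rceil.\]
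\end{corollary}

\begin{proof}
Let $m\geq m(\epsilon,\delta)$. Then $m\geq2$, so $\alpha_m<1$. From $1-\eta^\alpha\leq\alpha\log(1/\eta)$ we get $m\eta\gamma\leq(\eta+1)\log(1/\eta)\leq2\log(1/\eta)$. The right side of \eqref{eq:main} is then at most $|\cR|\eta^{-2}e^{-m\eta\epsilon/2}\leq\delta/2$.
\end{proof}

Appendix~\ref{app:compare} checks that these bounds imply the original ones. Appendix~\ref{app:rate} shows that the exponent $m\eta\epsilon$ has the right order. Neither appendix is needed for the proofs above.

\section{Conclusion}

The learnability of ER-CE comes down to inequality~\eqref{eq:key}: the penalty makes a hypothesis pay for added answers with dropped ones, and cross-entropy rejects it as soon as a dropped answer is demonstrated. Viewing the theorem this way removes the surrogate risk and the uniform convergence analysis, and yields a $1/\epsilon$ rate with no extra work.

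Two limitations of the original theorem remain. First, the guarantee deteriorates as $\eta\to0$, and Appendix~\ref{app:rate} shows that some such dependence is unavoidable for this algorithm. Second, Step~1 needs a small R\'enyi order, so the proof does not cover the token-level Shannon penalty used in the experiments of \citet{dot2026}. It would be interesting to find conditions under which that penalty admits an equally direct analysis.

\appendix

\section{Recovering the Original Sample Complexities}
\label{app:compare}

\paragraph{General sequences.} The sample complexity in Appendix~B.3 of \citet{dot2026} requires
\[m\geq\frac{32}{\eta^2\epsilon^2}\log\left(\frac{3|\cR|}{\delta}\right),\qquad
\frac{\log(1/\eta)}{\lambda_m}<\frac\epsilon4,\qquad
\frac{1-\eta^{\alpha_m/(1-\alpha_m)}}{\eta}<\frac\epsilon4.\]
Since $\eta^{\alpha}\geq\eta^{\alpha/(1-\alpha)}$, the last two conditions give $\gamma<\epsilon/2$. The bound \eqref{eq:main} is then at most $|\cR|e^{-m\eta\epsilon/8}$. This is below $\delta$ as soon as $m>\frac{8}{\eta\epsilon}\log(|\cR|/\delta)$, which is weaker than the first condition.

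\paragraph{The choice $\lambda_m=m$, $\alpha_m=1/m$.} Their Corollary~4.6 gives a maximum of three terms, the first of which is $\frac{32}{\eta^2\epsilon^2}\log(3|\cR|/\delta)$. Using $2\log(1/\eta)\leq1/\eta$ and $\log(3|\cR|/\delta)\geq1$, we have
\[\frac{2}{\eta\epsilon}\log\left(\frac{2|\cR|}{\eta^2\delta}\right)
\leq\frac{2}{\eta\epsilon}\left(\log\left(\frac{3|\cR|}{\delta}\right)+\frac1\eta\right)
\leq\frac{4}{\eta^2\epsilon}\log\left(\frac{3|\cR|}{\delta}\right).\]
So Corollary~\ref{cor:rate} implies their corollary for all values of the parameters.

\section{Discussion on the Rate}
\label{app:rate}

When $\gamma\leq\epsilon/2$, Theorem~\ref{th:main} bounds the failure probability by $|\cR|e^{-m\eta\epsilon/8}$. A class of two hypotheses shows that only the constant in this exponent can be improved.

Let $\eta\leq1/3$ and $\epsilon\leq1/4$. Take $\cX=\set{0,1}$, $\cY=\set{1,2,3,4}$ and $\cH=\set{h^*,h}$. On question $0$, both hypotheses always give answer $1$. On question $1$,
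\[h^*(\cdot|1)=(1-2\eta,\ \eta,\ \eta,\ 0),\qquad h(\cdot|1)=\left(\tfrac12,\ 0,\ 0,\ \tfrac12\right).\]
Give question $1$ probability $4\epsilon$ and set $C_x=r^*(x)$, so that $R(h)=2\epsilon$. On question $1$, the supports of $h$ and $h^*$ have sizes $2$ and $3$. Since $\gamma<1$, \eqref{eq:sandwich} shows that $h$ has the smaller loss on the pair $(1,1)$. Hence $h$ is an empirical minimizer whenever every demonstrated answer is $1$. If ties are broken in favor of $h$, then
\[\bP\big(R(\cA(S))>\epsilon\big)\geq(1-8\eta\epsilon)^m\geq e^{-16m\eta\epsilon},\]
where we used $1-t\geq e^{-2t}$ for $0\leq t\leq2/3$.

\section{LLM Disclosure}

The text and proofs of this paper were produced by a language model.

\end{document}
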